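\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\HH{\mathcal H}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Analysis of Approximation and Classification on Korobov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Y.~Liu has given rates of $L_p$ approximation on the Korobov space $X^{2,p}([-1,1]^d)$ by shallow ReLU networks with bounded weights, together with learning rates for classification by these networks. We give short, self-contained proofs. The approximation theorem follows from one ridge expansion of $|x_1\cdots x_d|$ and piecewise linear interpolation in one variable. The argument is deterministic and treats all $p$ at once. It gives the stronger uniform rate $m^{-1}(\log m)^{2d}$ for $m$ neurons, with total outer weight $O(\log m)$. Some of the original statements need correction, and we show by examples that the corrections are necessary.
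\end{abstract}

\section{Introduction}

Classification in high dimension is feasible only when the target has some structure. The structure considered here is mixed smoothness, and the classifiers are signs of shallow ReLU networks.

Let $D=[-1,1]^d$, let $X\subseteq D$ be compact, and let $\rho$ be a Borel probability measure on $X\times\{-1,1\}$. Write $\rho_X$ for its marginal and $f_\rho(x)=\EE(y\mid x)$ for its regression function. A classifier $\mathcal C$ has misclassification error $\mathcal R(\mathcal C)=\mathrm{Prob}\{\mathcal C(x)\ne y\}$. This is least for the Bayes rule $f_c=\sgn f_\rho$, where $\sgn 0=1$. For the loss $\phi(v)=(1-v)_+^\eta$ with $1\le\eta<\infty$, put
\[
\mathcal E(f)=\int\phi(yf(x))\,d\rho .
\]
The truncation $\pi f=\max\{-1,\min\{1,f\}\}$ satisfies $\phi(y\,\pi f)\le\phi(yf)$. Hence $\mathcal E$ has a minimizer $f_\rho^\phi$ with values in $[-1,1]$.

With $\sigma(t)=\max\{t,0\}$, a shallow network with $m$ neurons is a function
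\begin{equation}\label{net}
f_m(x)=\sum_{i=1}^m\beta_i\sigma(\alpha_i\cdot x-b_i).
\end{equation}
We call $\sum_i|\beta_i|$ its \emph{total weight}.

\begin{definition}
For $1\le p\le\infty$, a function $F\in C(D)$ belongs to the \textbf{Korobov space} $X^{2,p}(D)$ if it is zero on $\partial D$ and its weak derivatives of order at most two in each variable lie in $L_p(D)$. We set
\[
\|F\|_{X^{2,p}(D)}=\|\partial_1^2\cdots\partial_d^2F\|_{L_p(D)}+\|F\|_{L_p(D)}.
\]
\end{definition}

Liu, Mao and Zhou \cite{LMZ} studied approximation of $X^{2,\infty}(D)$ by the networks \eqref{net}. Liu \cite{Liu} treated all $p$ and derived classification rates. The approximation proof in \cite{Liu} follows the scheme of \cite{MZ}. It extends $F$ to the torus, applies a Jackson operator, and estimates a weighted sum of Fourier coefficients over dyadic blocks, separately for $p<2$ and $p\ge2$. It then invokes a sampling theorem of Klusowski--Barron type \cite{KB}, which has a substantial probabilistic proof of its own.

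Our purpose is to replace all of these steps by one observation. Every Korobov function is a superposition of translates of $\Phi(x)=|x_1\cdots x_d|$. Since $\Phi$ is homogeneous, we may average its cosine series over dilations. The coefficients stay the same, but the cosine turns into a fixed rapidly decreasing function $h$:
\[
\Phi(x)=\sum_{k\in\ZZ^d}a_k\,h(k\cdot x),\qquad x\in[-2,2]^d .
\]
Now $n$ neurons approximate $h(k\cdot x)$ to within $O(1/n)$, however large $k$ is. It only remains to share out the neurons among the terms. The full proof is in Section~\ref{proof1}, which can be read directly after Theorem~\ref{T1}.

Reduction to univariate approximation through a Fourier or ridge expansion is a classical idea \cite{Barron,MM,Petrushev}; see \cite{BD} for a recent deterministic construction on isotropic Sobolev spaces. Our average over dilations is related to the grouping of frequencies along rays in Radon transform methods \cite{Ongie}. The choice of knots by equal variation goes back to Kahane; see \cite{DeVore}. We know of no earlier use of the above expansion for Korobov spaces. For the learning rates we use standard ideas from \cite{BJM,CWYZ,CZ,Zhang}, in a form short enough to prove in full.

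\section{Main Results}

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Approximation rate on Korobov space}

The exponent and the weight bound of \cite{Liu} are
\[
r=\frac{2(d+2)}{5d+(2/p-1)_+\,d^2},\qquad B_m=C_5(d)\,m^{\frac1{10}(1+\frac2d)},
\]
where $C_5(d)\ge1$ is a sufficiently large constant. (In the exponent of $B_m$, \cite{Liu} prints an undefined $\alpha$ where its proof has $d$.) Define
\begin{align*}
\HH_m&=\{f_m\text{ as in \eqref{net}}:\ \|\alpha_i\|_1\le1,\ -1\le b_i\le1,\ |\beta_i|\le B_m/m\},\\
\HH_m^+&=\{f_m\text{ as in \eqref{net}}:\ \|\alpha_i\|_1\le1,\ 0\le b_i\le1,\ |\beta_i|\le B_m/m\}.
\end{align*}

\begin{theorem}\label{T1}
Let $d\in\NN$, $1\le p\le\infty$, $m\ge2$, and let $F\in X^{2,p}(D)$ have norm at most $1$.
\begin{enumerate}
\item[(a)] There is a network \eqref{net} with $\|\alpha_i\|_1\le1$, $0\le b_i\le1$ and total weight at most $C\log m$ such that
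\[
\|F-F(0)-f_m\|_{L_\infty(D)}\le C
\begin{cases}m^{-1}(\log m)^{2d},&d\ge2,\\ m^{-2},&d=1.\end{cases}
\]
\item[(b)] Consequently,
\[
\inf_{f\in\HH_m}\|F-f\|_{L_p(D)}\le C\,m^{-r}.
\]
\end{enumerate}
For general $F$, the weight bounds and the errors are multiplied by $\|F\|_{X^{2,p}(D)}$.
\end{theorem}

Part (b) is \cite[Theorem 1]{Liu}, without its factor $\sqrt{\log m}$ and with three necessary corrections.
\begin{itemize}
\item One needs $m\ge2$, because the bound printed there vanishes at $m=1$.
\item The weights must scale with $F$, because $\HH_m$ is a bounded set.
\item The class printed there is $\HH_m^+$. All its members vanish at the origin, so they cannot approximate $F$ uniformly unless $F(0)=0$. We use a negative bias only to represent the constant $F(0)$.
\end{itemize}
Nothing is lost by the last change: Proposition~\ref{P1} proves (b) for $\HH_m^+$ itself for every pair $(d,p)$ for which it is true. Theorem~\ref{T1} is proved in the appendix.

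\subsection{General error bound for classification}

Let $\HH$ be either $\HH_m$ or $\HH_m^+$, with $m\ge2$. For an independent sample $z=\{(x_i,y_i)\}_{i=1}^N$ from $\rho$, let
\[
f_z\in\arg\min_{f\in\HH}\frac1N\sum_{i=1}^N\phi(y_if(x_i)).
\]
Write
\[
\xi_f=\phi(yf(x))-\phi(yf_\rho^\phi(x)),\qquad e(f)=\EE\xi_f,\qquad \mathcal D(\HH)=\min_{f\in\HH}e(f).
\]
Both minima exist by compactness. The pair $(\phi,\rho)$ has variancing power $\tau\in[0,1]$ if
\begin{equation}\label{var}
\EE\xi_f^2\le C_1\,e(f)^\tau\qquad\text{for all measurable }f:X\to[-1,1].
\end{equation}
(The restriction to bounded $f$ must also be understood in \cite{Liu}, since $\EE\xi_f^2\ge e(f)^2$ and $e$ is unbounded.) As in \cite{Liu}, let
\[
C_0'=\phi\Big(-\max\big\{1,\sup_{f\in\HH}\|f\|_\infty\big\}\Big)\le(1+2B_m)^\eta .
\]

\begin{theorem}\label{T2}
Let $1\le\eta<\infty$, $1\le p\le\infty$ and $0<\delta<1$. Assume \eqref{var} and $\mathcal D(\HH)\le C^\phi m^{-\eta r}$. Put
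\[
N=\big\lceil m^{(2-\tau)(1+\eta r)}\big\rceil,\qquad \kappa=\frac{\eta r}{(2-\tau)(1+\eta r)},
\]
and $K=C(d,\eta)(C^\phi+C_1+C_0')\log(2N/\delta)$. With confidence $1-\delta$ we have $e(\pi f_z)\le KN^{-\kappa}$ and
\[
\mathcal R(\sgn f_z)-\mathcal R(f_c)\le
\begin{cases}KN^{-\kappa},&\eta=1,\\ \sqrt{2KN^{-\kappa}},&\eta>1.\end{cases}
\]
If $\eta\le2$, the term $C_0'$ in $K$ can be replaced by $1$.
\end{theorem}

Here $N$ and $\kappa$ are those of \cite[Theorem 2]{Liu}; the factor $C(d,\eta)$ takes the place of the numerical coefficients given there. For $\eta>1$, the last step of the proof in \cite{Liu} takes the square root of the constant but not of $N^{-\kappa}$. The resulting printed bound is false, as Section~\ref{disc} shows, so we prove the corrected one.

\subsection{Misclassification rate under a noise condition}

\begin{definition}
The measure $\rho$ satisfies the Tsybakov condition with exponent $\theta>0$ if, for some $c_\theta>0$,
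\begin{equation}\label{noise}
\rho_X\{x:0<|f_\rho(x)|\le c_\theta v\}\le v^\theta\qquad\text{for all }v>0.
\end{equation}
\end{definition}

\begin{theorem}\label{T3}
Let $\eta=2$ and $0<\delta<1$. Assume \eqref{noise} and $\mathcal D(\HH)\le C^\phi m^{-2r}$. Put
\[
N=\lceil m^{1+2r}\rceil,\qquad \kappa=\frac{4d+8}{9d+8+(2/p-1)_+d^2}.
\]
With confidence $1-\delta$,
\[
\mathcal R(\sgn f_z)-\mathcal R(f_c)\le(2+c_\theta^{-\theta})\Big(C(1+C^\phi)N^{-\kappa}\log\frac{2N}\delta\Big)^{\frac{1+\theta}{2+\theta}}.
\]
The assumption on $\mathcal D(\HH_m)$ holds with $C^\phi=C$ whenever $f_\rho$ lies in the unit ball of $X^{2,p}(D)$.
\end{theorem}

The proof of \cite[Theorem 3]{Liu} uses the same assumptions and arrives at the slower rate $N^{-\kappa\theta/(2+\theta)}$.

\section{Proof of the Learning Rates}

\subsection{General error bound}

We need an oracle inequality and a comparison inequality.

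\begin{lemma}\label{oracle}
Assume \eqref{var}. For any $N\in\NN$ put
\begin{gather*}
a=\max\{C_1,\eta2^\eta\},\qquad J=\lceil(d+3)B_mN\rceil,\\
t=(d+2)m\log(2J+1)+\log(3/\delta),\qquad \epsilon=(t/N)^{1/(2-\tau)}.
\end{gather*}
Then, with confidence $1-\delta$,
\[
e(\pi f_z)\le4\mathcal D(\HH)+13a\epsilon+\frac{2C_0'\log(3/\delta)}N .
\]
\end{lemma}

\begin{proof}
On $[-1,1]$ the loss is bounded by $a$ and is $a$-Lipschitz. In particular, we may assume $\epsilon\le1$, and then $1/N\le\epsilon$. A bar denotes a sample mean, and $e_z(f)=\bar\xi_f$.

Let $\lambda>0$ and let $\zeta\le1/\lambda$ be a bounded random variable. Since $\exp(u)\le1+u+u^2$ for $u\le1$, Markov's inequality applied to $\exp(\lambda N\bar\zeta)$ gives
\begin{equation}\label{conc}
\bar\zeta\le\EE\zeta+\lambda\EE\zeta^2+\frac v{\lambda N}\qquad\text{with probability at least }1-\exp(-v).
\end{equation}
Take $\zeta=\pm\xi_{\pi f}$, $\lambda=\epsilon^{1-\tau}/(2a)$ and $v=t$. Use \eqref{var} and $\epsilon^{1-\tau}u^\tau\le\epsilon+u$. For each fixed $f$ and each sign, with probability at least $1-\exp(-t)$,
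\begin{equation}\label{dev}
\pm\big(e_z(\pi f)-e(\pi f)\big)\le\tfrac12e(\pi f)+\tfrac52a\epsilon .
\end{equation}

Round each coordinate of $(\alpha_i,b_i,m\beta_i/B_m)$ toward zero to a multiple of $1/J$. This moves a member of $\HH$ by at most $(d+3)B_m/J\le1/N$ uniformly, and leaves at most $(2J+1)^{(d+2)m}$ functions. With confidence $1-\delta/3$, all of them satisfy \eqref{dev} with the minus sign. Apply this to the rounding of $f_z$, and let $f_0$ attain $\mathcal D(\HH)$. Since $e_z(\pi f_z)\le e_z(f_z)\le e_z(f_0)$,
\begin{equation}\label{half}
e(\pi f_z)\le2e_z(\pi f_z)+5a\epsilon+3a/N\le2e_z(f_0)+8a\epsilon .
\end{equation}

Next use \eqref{dev} for $f_0$ with the plus sign. Also use \eqref{conc} for $\zeta=\xi_{f_0}-\xi_{\pi f_0}\in[0,C_0']$, with $\lambda=1/C_0'$ and $v=\log(3/\delta)$; here $\lambda\EE\zeta^2\le\EE\zeta$. Adding the two bounds gives, with confidence $1-2\delta/3$,
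\[
e_z(f_0)\le2e(f_0)+\tfrac52a\epsilon+C_0'\log(3/\delta)/N .
\]
Substitute this in \eqref{half}.
\end{proof}

For a measurable $f$, let $W=\{x:\sgn f(x)\ne f_c(x)\}$. Conditioning on $x$ gives
\begin{equation}\label{excess}
\mathcal R(\sgn f)-\mathcal R(f_c)=\int_W|f_\rho|\,d\rho_X .
\end{equation}

\begin{lemma}\label{compare}
For every $\eta\ge1$ we have $\int_Wf_\rho^2\,d\rho_X\le2e(f)$. For $\eta=1$ we also have $\int_W|f_\rho|\,d\rho_X\le e(f)$.
\end{lemma}

\begin{proof}
Put $u=f_\rho(x)$ and $Q_x(v)=\frac{1+u}2\phi(v)+\frac{1-u}2\phi(-v)$, so that
\[
e(f)=\int\big(Q_x(f(x))-\min Q_x\big)\,d\rho_X .
\]
On $W$ we have $uf(x)\le0$, so convexity gives $Q_x(f(x))\ge\phi(uf(x))\ge1$. From $\phi(v)\le\exp(-\eta v)$ we get $\min Q_x\le\sqrt{1-u^2}\le1-u^2/2$. For $\eta=1$ we have $\min Q_x\le Q_x(\sgn u)=1-|u|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $m\le N$, the number $t$ in Lemma~\ref{oracle} satisfies $1\le t\le Cm\log(2N/\delta)$. Hence
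\[
\epsilon\le tN^{-1/(2-\tau)}\le Cm^{-\eta r}\log(2N/\delta).
\]
Also $1/N\le m^{-1-\eta r}$ and $m^{-\eta r}\le2N^{-\kappa}$. Lemma~\ref{oracle} therefore gives $e(\pi f_z)\le KN^{-\kappa}$. If $\eta\le2$, then $C_0'\le9B_m^2\le Cm$, so $C_0'/N\le Cm^{-\eta r}$ and $C_0'$ is not needed in $K$.

Finally, $\sgn\pi f_z=\sgn f_z$. Apply \eqref{excess} and Lemma~\ref{compare} to $\pi f_z$, together with the Cauchy--Schwarz inequality when $\eta>1$.
\end{proof}

\subsection{Improved rate under the Tsybakov condition}

\begin{proof}[Proof of Theorem \ref{T3}]
For $\eta=2$ we have $\phi(yf)\le(y-f)^2$, with equality when $|f|\le1$. Thus $f_\rho^\phi=f_\rho$ and $e(f)\le\int(f-f_\rho)^2d\rho_X$, again with equality when $|f|\le1$. The uniform estimate \eqref{unif} below now gives the last assertion of the theorem.

For $|f|\le1$ we have $|\xi_f|\le4|f-f_\rho|$, so \eqref{var} holds with $\tau=1$ and $C_1=16$. By Theorem~\ref{T2}, with confidence $1-\delta$,
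\[
e(\pi f_z)\le\Gamma:=C(1+C^\phi)N^{-\kappa}\log(2N/\delta).
\]
Split the integral \eqref{excess} according to whether $|f_\rho|\le v$. By \eqref{noise} and Lemma~\ref{compare}, it is at most $c_\theta^{-\theta}v^{1+\theta}+2\Gamma/v$. Take $v=\Gamma^{1/(2+\theta)}$.
\end{proof}

\section{Discussion}\label{disc}

Table~\ref{tab} compares the approximation bounds. We do not claim that the exponent $1$ is optimal. Deep ReLU networks are known to reach faster rates \cite{MD,YF}.

\begin{table}[h!]
\centering
\begin{tabular}{llll}
\hline\hline
Source & Range & Norm & Error with $m$ neurons\\
\hline
\cite{Liu} & $2\le p\le\infty$ & $L_p$ & $m^{-2(d+2)/(5d)}\sqrt{\log m}$\\
\cite{Liu} & $1\le p<2$ & $L_p$ & $m^{-2(d+2)/(5d+(2/p-1)d^2)}\sqrt{\log m}$\\
Theorem \ref{T1} & $1\le p\le\infty$ & $L_\infty$ & $m^{-1}(\log m)^{2d}$, and $m^{-2}$ if $d=1$\\
\hline
\end{tabular}
\caption{Shallow ReLU approximation of $X^{2,p}(D)$}\label{tab}
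\end{table}

The square root in Theorem~\ref{T2} cannot be removed. Take $\eta=2$ and $p\ge2$, with $\tau=1$ and $C_1=16$. Let $\rho_X$ be uniform on $4(m+1)$ points of a segment, and let $f_\rho$ take the values $\pm m^{-r}$ alternately on them. Then $\mathcal D(\HH)\le e(0)=m^{-2r}$, so the hypotheses hold with $C^\phi=1$.

Along the segment, a network with $m$ neurons has at most $m+1$ linear pieces, so its sign changes at most $m+1$ times. It therefore has constant sign on at least half of the $2(m+1)$ disjoint pairs of neighbouring points. By \eqref{excess}, its excess misclassification error is at least $m^{-r}/4$. For fixed $\delta$, however, the bound printed in \cite[Theorem 2]{Liu} is of order
\[
\sqrt{C_0'\log N}\,N^{-\kappa}=O\big(m^{-7r/4}\sqrt{\log m}\big),
\]
which is smaller for large $m$.

\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}\label{proof1}

For $k\in\ZZ^d$ put $w_k=\prod_{j=1}^d(1+|k_j|)^{-1}$ and $\alpha_k=k/\|k\|_1$, with $\alpha_0=0$. Norms of univariate functions in the next two lemmas are taken over $[-1,1]$.

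\begin{lemma}\label{ridge}
If $\|F\|_{X^{2,p}(D)}\le1$, then $|F(0)|\le C$ and
\[
F(x)=\sum_{k\in\ZZ^d}g_k(\alpha_k\cdot x)
\]
absolutely and uniformly on $D$, where the $g_k$ are smooth and
\begin{equation}\label{profile}
\|g_k'\|_1\le Cw_k^2,\qquad \|g_k'\|_\infty+\|g_k''\|_1\le C\|k\|_1w_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\partial_1^2\cdots\partial_d^2F$, so that $\|u\|_{L_1(D)}\le2^d$. The Green function of $d^2/dx^2$ on $[-1,1]$ with zero boundary values is
\[
G(x,t)=\tfrac12|x-t|-\tfrac{1+t}4|x-1|-\tfrac{1-t}4|x+1|.
\]
Therefore
\[
F(x)=\int_D\prod_{j=1}^dG(x_j,t_j)\,u(t)\,dt .
\]
Indeed, the difference of the two sides is continuous, is zero on $\partial D$, and is orthogonal to all products $\prod_j\varphi_j''(x_j)$ with $\varphi_j\in C_c^\infty(-1,1)$. A continuous function on $[-1,1]$ with zero end values and zero weak second derivative vanishes. Using this in one variable after another shows that the difference is zero.

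The three coefficients in $G$ have absolute sum $1$. Expanding the product, with $\Phi(x)=|x_1\cdots x_d|$, we obtain
\begin{equation}\label{conv}
F(x)=\int_D\Phi(x-s)\,d\mu(s)
\end{equation}
for a signed measure $\mu$ with $|\mu|(D)\le2^d$. In particular $|F(0)|\le2^d$.

The Fourier coefficients of $|t|$ on $[-\pi,\pi]$ are $\pi/2$ at $0$, $-2/(\pi n^2)$ at odd $n$, and zero otherwise. Multiplying $d$ such series and taking real parts gives
\[
\Phi(x)=\sum_{k\in\ZZ^d}a_k\cos(k\cdot x)\quad\text{on }[-\pi,\pi]^d,\qquad|a_k|\le Cw_k^2 .
\]
Fix $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$ and $\int\lambda^d\psi(\lambda)\,d\lambda=1$. Then $h(t)=\int\psi(\lambda)\cos(\lambda t)\,d\lambda$ is a Schwartz function. Since $\Phi(\lambda x)=\lambda^d\Phi(x)$,
\begin{equation}\label{key}
\Phi(x)=\int\psi(\lambda)\Phi(\lambda x)\,d\lambda=\sum_{k\in\ZZ^d}a_k\,h(k\cdot x),\qquad x\in[-2,2]^d .
\end{equation}
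Inserting \eqref{key} in \eqref{conv} gives the expansion of $F$, with
\[
g_k(t)=a_k\int_Dh\big(\|k\|_1t-k\cdot s\big)\,d\mu(s).
\]
Differentiate under the integral and change variables. Since $h'$ is bounded and $h',h''\in L_1(\RR)$, we get \eqref{profile}.
\end{proof}

\begin{lemma}\label{interp}
Let $g\in C^1[-1,1]$ have an absolutely continuous derivative, and divide $[-1,1]$ into at most $n$ intervals. There is a function $S(t)=\sum_{i=1}^{n+1}\beta_i\sigma(\pm t-b_i)$ with $0\le b_i\le1$ and $\sum_i|\beta_i|\le2\|g'\|_\infty+\|g''\|_1$ such that, on each interval $I$ of the partition,
\[
|g-g(0)-S|\le\min\Big\{\int_I|g'|,\ |I|\int_I|g''|\Big\}.
\]
\end{lemma}

\begin{proof}
Add $0$ to the knots and let $S$ be the piecewise linear interpolant of $g-g(0)$. On each piece, $S$ lies between its end values and $g'-S'$ has a zero. These facts give the two error bounds.

Let the pieces in $[0,1]$ start at $0=b_1<b_2<\cdots$ and have slopes $\gamma_1,\gamma_2,\dots$. The sum
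\[
\gamma_1\sigma(t)+\sum_{i\ge2}(\gamma_i-\gamma_{i-1})\sigma(t-b_i)
\]
equals $S$ on $[0,1]$ and vanishes on $[-1,0]$. The $\gamma_i$ are values of $g'$ at increasing points, so its total weight is at most $\|g'\|_\infty+\int_0^1|g''|$. Treat $[-1,0]$ in the same way, with $-t$ in place of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) Let $d\ge2$. Put
\[
L=\sum_{\|k\|_\infty\le m}w_k\le C(\log m)^d,\qquad n_k=\Big\lfloor\frac{mw_k}{2L}\Big\rfloor\quad(\|k\|_\infty\le m).
\]
If $n_k=0$, let $S_k=0$. Otherwise divide $[-1,1]$ into $n_k$ intervals with equal values of $\int_I|g_k'|$, and take $S_k$ from Lemma~\ref{interp}. In both cases $S_k$ has at most $2n_k$ neurons, and
\[
\|g_k-g_k(0)-S_k\|_\infty\le\frac{2\|g_k'\|_1}{n_k+1}\le\frac{CLw_k}m .
\]
Thus $f_m(x)=\sum_{\|k\|_\infty\le m}S_k(\alpha_k\cdot x)$ has at most $m$ neurons. For the omitted terms we use $|g_k-g_k(0)|\le\|g_k'\|_1$, and obtain
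\[
\|F-F(0)-f_m\|_{L_\infty(D)}\le\frac{CL^2}m+C\sum_{\|k\|_\infty>m}w_k^2\le\frac{C(\log m)^{2d}}m .
\]
By \eqref{profile}, the total weight of $f_m$ is at most
\[
C\sum_{\|k\|_\infty\le m}\|k\|_1w_k^2\le C\sum_{j=1}^m\frac j{(1+j)^2}\le C\log m .
\]

If $d=1$, then $\|F'\|_\infty\le\|F''\|_1\le2$ by Rolle's theorem. Apply Lemma~\ref{interp} to $F$ itself, with $m-1$ intervals on each of which $\int_I(1+|F''|)\le4/(m-1)$. The error is at most $16/(m-1)^2$ and the total weight is at most $6$.

(b) We prove the uniform estimate
\begin{equation}\label{unif}
\inf_{f\in\HH_m}\|F-f\|_{L_\infty(D)}\le Cm^{-r}.
\end{equation}
For $m<8$ take $f=0$, since $\|F\|_\infty\le C$ by \eqref{conv}. For $m\ge8$ use (a) with $\lfloor m/4\rfloor$ neurons, and add the neuron $F(0)\sigma(0\cdot x+1)$. The error is at most $Cm^{-r}$, because $r\le4/5$ for $d\ge2$ and $r\le6/5$ for $d=1$.

This network has at most $m/2$ neurons. Its total weight is at most $C\log m$, which is at most $B_m/2$ if $C_5(d)$ is large enough. Split its $i$th neuron into $\lceil m|\beta_i|/B_m\rceil$ equal parts. There are then at most $m/2+m/2$ neurons, each of weight at most $B_m/m$, so the network belongs to $\HH_m$.
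\end{proof}

\subsection{Nonnegative biases}

This complement is not used above. It determines when the constant $F(0)$ can be absorbed into $\HH_m^+$. The positive part uses Maurey's sampling argument, as in \cite{Barron}.

\begin{proposition}\label{P1}
If $r\le(d+2)/(10p)$, then Theorem \ref{T1}(b) holds with $\HH_m^+$ in place of $\HH_m$. Otherwise it fails for $\HH_m^+$, whatever the constants, even with an extra factor $\sqrt{\log m}$.
\end{proposition}

\begin{proof}
Put $V=m^{(d+2)/(10d)}$. Every $f\in\HH_m^+$ satisfies $|f(x)|\le B_m\|x\|_\infty$. For a fixed $F$ with $F(0)\ne0$, it follows that $|F-f|\ge|F(0)|/2$ on a cube of side comparable to $1/V$. So $\|F-f\|_{L_p(D)}$ is at least a constant times $V^{-d/p}=m^{-(d+2)/(10p)}$. This proves the second assertion.

Now let $r\le(d+2)/(10p)$, which forces $p\le\max\{2,d/4\}$. It also forces $r\le1/2$. Indeed, $r>1/2$ would give $1/p>5/(d+2)$, hence $d\ge4$ and $2/p-1>(8-d)/(d+2)$. But $r>1/2$ also means $(2/p-1)_+d^2<8-d$, and together these give $d^2<d+2$, a contradiction.

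Let $\Lambda(t)=(1-|t|)_+$, let $\omega$ be a standard Gaussian vector in $\RR^d$, and take $h,\psi$ from the proof of Lemma~\ref{ridge}. The function
\[
\chi(x)=\EE\int_\RR h(b)\Lambda(\omega\cdot x-b)\,db=\int\psi(\lambda)\frac{2-2\cos\lambda}{\lambda^2}\exp\Big(-\frac{\lambda^2\|x\|_2^2}2\Big)d\lambda
\]
satisfies $\chi(0)>0$ and $\|\chi(V\cdot)\|_{L_p(D)}\le CV^{-d/p}$.

We may assume $m\ge20$. Put $n=\lfloor m/20\rfloor$ and $A=\|h\|_{L_1(\RR)}$. Draw independently $n$ copies $\omega_i$ of $\omega$ and $n$ numbers $t_i$ with density $|h|/A$, and set
\[
T(x)=\frac An\sum_{i=1}^n\sgn(h(t_i))\,\Lambda(V\omega_i\cdot x-t_i),\qquad q=\frac{T(0)-T}{\chi(0)} .
\]
The summands are bounded and $\EE T(x)=\chi(Vx)$. Hoeffding's inequality gives
\[
\mathrm{Prob}\{|T(x)-\chi(Vx)|>v\}\le2\exp(-cnv^2)\qquad(v>0)
\]
for each $x$. Integrating, we get
\[
\EE\|1-q\|_{L_p(D)}\le C(n^{-1/2}+V^{-d/p})\le Cm^{-r}.
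\]

Each hat in $T$ is a piecewise linear function of $\omega_i\cdot x/\|\omega_i\|_1$, with three knots and slopes at most $V\|\omega_i\|_1$ in absolute value. By the formula in the proof of Lemma~\ref{interp}, $q$ is a network with at most $5n\le m/4$ neurons, biases in $[0,1]$, and expected total weight at most $CV$. By Markov's inequality, some realization has both error at most $Cm^{-r}$ and total weight at most $CV$. Use $F(0)q$ in place of the constant neuron in the proof of Theorem~\ref{T1}(b), and split the neurons as before.
\end{proof}

\end{document}
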